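# Undercomplete Online K-means Recovers a Few ICA Filters and Then Starves

Claude

*Autonomous unpublished manuscript*

## Abstract

K-means on whitened data tends to learn the filters of Independent Component Analysis (ICA). Vinnikov & Shalev-Shwartz (2014) explained this through the global optimum of the clustering objective, which leaves open what a randomly initialized algorithm finds. We answer this question for online cosine-K-means in an undercomplete regime. The data are exactly whitened and $d$-dimensional, with at least $k$ Laplace sources and any other sources Gaussian. The algorithm has $k=\lfloor d^\alpha\rfloor$ antipodal pairs of centroids for a small constant $\alpha$, a random orthonormal initialization, and a learning rate between $e^{-\log^2d}$ and $d^{-20}$. Time is the number of examples multiplied by the learning rate. We prove that, with high probability and for every $m\le k^{1/6}$, the $m$-th filter is found at time $d\cdot\max\{k,m^{(\log m)/4}\}^{1+o(1)}$. Polynomial time therefore yields only $\exp(O(\sqrt{\log d}))$ filters, although the global optimum approximates $k^{1-o(1)}$ of them. The first centroids to converge take almost all the data, and the others remain noise.

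## 1. Introduction

Coates et al. (2011) found that whitening followed by K-means is a strong feature learner, and that its centroids resemble ICA filters. Vinnikov & Shalev-Shwartz (2014) proposed an explanation: for sparse sources, the optimal centroids point along the independent components. They proved this for a cosine variant of K-means with two Laplace sources and conjectured it in every dimension. They also observed that some learned filters remain noisy, and recommended starting from random orthonormal vectors and their negatives.

Their explanation assumes an ideal algorithm that returns the global optimum. Features are learned by local search, so one would like to know whether local search reaches the filters, and how fast.

We determine the rate for the online version of their cosine-K-means, with random orthonormal initialization, Laplace sources, a small learning rate and $d^\alpha$ pairs of centroids, where $\alpha$ is a small constant. The algorithm does converge to ICA filters, but each filter found makes the next one slower to find. For $m\le k^{1/6}$, reaching $m$ filters costs a factor of at least $m^{(1/4-o(1))\log m}$. After any polynomial time, almost every centroid is nearly orthogonal to all the filters. ICA itself can be solved in polynomial time (Frieze et al., 1996; Auddy & Yuan, 2023), so this slowdown comes from the learning rule.

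Units that stop winning are an old concern in competitive learning (Rumelhart & Zipser, 1985; DeSieno, 1988), and Coates & Ng (2012) discuss empty clusters in K-means feature learning. Recent explanations of dead units appeal to anisotropic inputs (Simon et al., 2026) or to a drifting input distribution (Lu et al., 2026). Lederman et al. (2026) show that Lloyd's algorithm can get stuck on a finite high-dimensional sample. In our setting the data are white and stationary, every example is fresh, and all clusters start with almost equal mass. The imbalance is created by successful learning.

The closest convergence results concern other algorithms or require a good starting point. Schnass (2015) proves local convergence of K-means-type dictionary learning. Genc et al. (2026) study online ICA with explicit orthogonalization. Ben Arous et al. (2021) analyze the escape of stochastic gradient descent from a random start. Ben Arous et al. (2024) show that, in multi-spiked tensor PCA, directions are recovered in an order governed by their initial correlations. We borrow this ordering idea. Our contribution is to control the winner-take-all interaction over a superpolynomial time, and to obtain the exact exponent of the slowdown it causes.

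## 2. Background and Basic Definitions

### 2.1. K-means

Cosine-K-means uses $2k$ centroids $\pm c_1,\dots,\pm c_k$ of unit norm. Let $C\in\mathbb R^{k,d}$ have rows $c_j$. For data $y$, the goal is to maximize
$$J(C)=\mathbb E\max_{j\le k}|\langle c_j,y\rangle|.$$
Row $j$ *wins* $y$ if it attains the maximum. As with standard online K-means (Bottou & Bengio, 1995), the online algorithm is a stochastic gradient method.

**Algorithm 1** (online cosine-K-means with learning rate $\gamma$)

1. Draw orthonormal $c_1,\dots,c_k$ uniformly at random.
2. For each fresh example $y$, find the winner $j$, add $\gamma\operatorname{sign}(\langle c_j,y\rangle)\,y$ to $c_j$, and normalize $c_j$.

The *time* after $n$ examples is $t=\gamma n$. As $\gamma\to0$ we obtain the gradient flow
$$\dot c_j=F_j(C):=(\mathrm{Id}-c_jc_j^\top)\,\mathbb E\big[\operatorname{sign}(\langle c_j,y\rangle)\,y\,\mathbf 1\{j\text{ wins}\}\big].\tag{1}$$

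### 2.2. Independent Component Analysis

The sources $s_1,\dots,s_d$ are independent and have unit variance. The first $p$ are Laplace, with density proportional to $e^{-\sqrt2|s_i|}$, and the rest are standard Gaussian. We assume $k\le p\le d$. The case $p=d$ is the data model of Vinnikov & Shalev-Shwartz, and $p=k$ gives one pair of centroids per sparse source.

Exact whitening of an invertible mixture gives $y=Us$ with $U$ orthogonal. In whitened coordinates, the *filters* are the columns $U_1,\dots,U_p$.

### 2.3. Additional Notation

Logarithms are natural and all limits are as $d\to\infty$. We set
$$\ell=\log d,\qquad \delta=d^{-1/40},\qquad \eta=\delta^{10}=d^{-1/4}.$$
The constant $K$, and the constants in $O(\cdot)$, depend only on $\alpha$. We write $f\lesssim g$, or $f=\tilde O(g)$, if $|f|\le k^Bg$ for large $d$, where $B$ is absolute and **does not depend on $\alpha$**. This notation absorbs constants and powers of $\ell$.

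## 3. Why centroids starve

This section is informal and is not used in the proofs.

A random centroid gives each example a nearly Gaussian score, while a filter gives a Laplace score. Once $m$ centroids have become filters, their best score is about $(\log m)/\sqrt2$. A Gaussian score exceeds this level with probability about
$$\exp\Big(-\tfrac12\big(\tfrac{\log m}{\sqrt2}\big)^2\Big)=m^{-(\log m)/4}.$$
A centroid moves only when it wins, so the remaining centroids slow down by this factor.

This argument would fail if many centroids converged together, or if the learned centroids steered the others. Most of the proof rules out these two possibilities.

## 4. Main results

**Definition 1.** A filter is *found* if some centroid is within distance $d^{-1/4}$ of it. Row $j$ is *noisy* if $|\langle c_j,U_i\rangle|\le2d^{-1/40}$ for all $i$. Let $T_m$ be the first time at which $m$ filters are found. Let $T_m^-\le T_m$ be the first time at which $m$ rows are not noisy.

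**Theorem 1.** *There is an absolute constant $\alpha_0>0$ with the following property. Fix $\alpha\in(0,\alpha_0]$, and let $k=\lfloor d^\alpha\rfloor$ and $k\le p\le d$. Run Algorithm 1 with $e^{-\log^2d}\le\gamma\le d^{-20}$, or run the flow (1) from the same initialization. With probability $1-o(1)$, uniformly over $1\le m\le k^{1/6}$, both $T_m^-$ and $T_m$ equal*
$$d\cdot\max\big\{k,\;m^{(\log m)/4}\big\}^{1+o(1)}.$$

In particular, $k^{1/6}$ filters are eventually found, and this takes time $d^{\Theta(\log d)}$. The next theorem describes the state at a polynomial time.

**Theorem 2.** *In the setting of Theorem 1, fix $A>1+\alpha$. With probability $1-o(1)$, the following hold at time $d^A$.*

1. *The number of filters found and the number of rows that are not noisy are both $\exp\big((2+o(1))\sqrt{(A-1)\log d}\big)$.*
2. *All but $d^{o(1)}$ of the rows each win a fraction $d^{1-A+o(1)}$ of the data.*
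3. *$J(C)=(1+o(1))\sqrt{2(A-1)\log d}$.*

The ideal algorithm does much better on the same problem.

**Proposition 1.** *For $k$ and $p$ as above, every maximizer of $J$ has $J\ge(\log k)/\sqrt2$. For every fixed $\epsilon\in(0,1)$ and large $d$, at least $k^{1-\epsilon}$ filters have inner product at least $1-\epsilon$ with one of its centroids.*

## 5. Proof of Theorems 1 and 2

We state two lemmas and deduce the theorems from them. The remaining proofs are in the appendix.

By rotation invariance, take $U=\mathrm{Id}$. Write $C(0)=(GG^\top)^{-1/2}G$, where $G\in\mathbb R^{k,d}$ is standard Gaussian. Let $N(z)$ count the entries with $i\le p$ and $G_{ji}^2\ge z$, and let $M(z)=\mathbb EN(z)=\Theta(kp\,e^{-z/2}/\sqrt z)$. Put
$$z_1=2\log p+1.5\log k,\qquad z_0=2\log p+1.6\log k.$$
By Chernoff bounds on an integer grid, with high probability, for all $z\ge z_1$,
$$N(z)\le K(M(z)+\ell),\qquad N(z)\ge M(z)/K\ \text{ whenever } M(z)\ge\ell.\tag{2}$$

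Since $M(z_1)\le k^{1/4}$, the entries counted by $N(z_1)$ lie in distinct rows and columns with high probability. Relabel and change signs so that they are the positive entries $G_{ll}$, $l\in I$. We call the rows in $I$ *leaders*. Set $a_l=c_{ll}$ for $l\in I$, and $a_l=0$ otherwise.

A row is *dense* until $a_j$ first reaches $\delta$. It is then *rising* until $1-a_j^2$ first reaches $\delta^{22}$, and is *settled* afterwards. The set of dense rows is $\mathcal D$.

Write $s_i=\sqrt{Y_i}\,g_i$ with $g_i$ standard Gaussian, $Y_i$ standard exponential for $i\le p$, and $Y_i=1$ for $i>p$, all independent. With $\varphi$ the standard Gaussian density, define
$$v_j=1-a_j^2+a_j^2Y_j,\qquad P_v(u)=\Pr(\sqrt v\,|g_1|\le u),\qquad \psi_v=-2\partial_vP_v=2uv^{-3/2}\varphi(u/\sqrt v),$$
and $\bar P_j=\mathbb EP_{v_j}$. Fix a large absolute constant $u_0$. The speed at which dense rows learn will turn out to be
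$$D=\frac12\int_{u_0}^\infty(u^2-3)\,\psi_1\prod_{q\ne j}\bar P_q\,du\qquad(\text{any }j\notin I).$$
Define the clock $\sigma(t)=\int_0^tD$ and the decreasing level $z(t)=d/(2\sigma(t))$. Let $t_0$ be the time at which $z=z_0$.

**Lemma 1.** *With high probability, the flow (1) satisfies the following for all $t\le t_0$.*

*(a) The entries of a dense row are at most $\delta$ in absolute value. A settled row $l$ has $\|c_l-e_l\|\lesssim\delta^{11}$.*

*(b) At least $N(z(t)+K)$ rows are settled, and at most $N(z(t)-K)$ rows are not dense.*

*(c) $J(C)=\int_0^\infty(1-\prod_j\bar P_j)\,du+o(1)$. Each dense row wins with probability within a factor $\ell^{O(1)}$ of $D$.*

*For Algorithm 1, the same holds for a path whose rows are within $d^{-8}$ of the iterates, up to a factor $1+o(1)$ in times $t\ge1$. Part (c) also holds for the iterates themselves.*

**Lemma 2.** *Suppose Lemma 1(a) holds, at least $n$ rows are settled, and at most $n'$ rows are not dense, where $n'\ge\ell$. Then*
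$$k\,\ell^{-O(1)}\le 1/D\le\max\{k,\,n'^{(\log n')/4}\}^{1+o(1)}.$$
*If $n\to\infty$, then $1/D\ge n^{(1/4-o(1))\log n}$, and*
$$(1-o(1))\frac{\log n}{\sqrt2}\le\int_0^\infty\Big(1-\prod_j\bar P_j\Big)du\le(1+o(1))\max\Big\{\sqrt{2\log k},\frac{\log n'}{\sqrt2}\Big\}.$$

*Proof of Theorem 1.* For the upper bound, let $t$ be the time at which $M(z(t))$ equals a large constant times $\max\{m,\ell\}$. Since $M(z_0)=k^{1/5-o(1)}$, we have $t<t_0$. By Lemma 1 and (2), at least $m$ rows are settled at time $t$, and only $O(m+\ell)$ rows have left $\mathcal D$. As $\sigma(t)\le d$, we have $t\le d/\min_{[0,t]}D$, and Lemma 2 gives the bound.

For the lower bound, let $t\le T_m^-$ be the first time at which $m$ rows are not dense. Then $z(t)=O(\ell)$, so $\sigma(t)\ge d/(K\ell)$, and Lemma 2 gives $t\ge dk\,\ell^{-O(1)}$. This suffices for $m\le\ell^2$.

For larger $m$, Lemma 1 and (2) give $M(z(t))\ge m/K$. While the level falls from $z(t)+1$ to $z(t)$, the clock advances by $\Omega(d/\ell^2)$ and $\Omega(m)$ rows are settled. By Lemma 2 this takes time at least $d\,\ell^{-O(1)}m^{(1/4-o(1))\log m}$. ∎

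*Proof of Theorem 2.* The preceding proof bounds the time at which $m$ rows have settled and the time at which $m$ rows have left $\mathcal D$. Both counts are nondecreasing. Solving $m^{(\log m)/4}=d^{A-1}$ shows that both are $\exp((2+o(1))\sqrt{(A-1)\ell})$ at time $d^A$. The three claims follow from Lemma 1(a), Lemma 1(c) and Lemma 2. ∎

## 6. Discussion and Open Problems

In the regime studied here, heavy tails both attract centroids to the filters and let the first filters take the data from the other centroids. The gap between the ideal and the online algorithm therefore arises from the property that makes the ideal algorithm work.

Our results do not cover the setting $k=d$ of Vinnikov & Shalev-Shwartz. The proof loses fixed powers of $k$, which forces $\alpha_0$ to be small. We also do not treat large learning rates or batch Lloyd iterations. The latter divide by the cluster size, so starvation should appear there as small or empty clusters. The theorems are asymptotic, and do not conflict with successful experiments at $d=100$.

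We conjecture that the same law holds for $k=d$. It would also be interesting to prove that a rule which equalizes cluster sizes, such as that of DeSieno (1988), recovers all the filters in polynomial time.

## A. Deferred proofs

We choose $\alpha_0$ so small that each of the finitely many factors hidden by $\lesssim$ is at most $\delta^{-1/10}$. A quantity is *negligible* if it is at most $e^{-\ell^3}$. The rates $h_*$ and $\beta_*$ defined below exceed $e^{-\ell^2}$, so negligible terms are absorbed by our error terms and are omitted.

With high probability, for all $i,j$,
$$|G_{ji}|=O(\sqrt\ell),\qquad\sum_qG_{qi}^2\le2k,\qquad\sum_{i'}G_{ji'}^4\le4d,\qquad c_{ji}(0)=\frac{G_{ji}}{\sqrt d}+\tilde O(1/d).\tag{3}$$
An entry of $C$ is *ordinary* unless it is $c_{ll}$ with $l\in I$. Column $i$ is *open* if $i\notin I$ or $i$ is a dense leader.

### A.1. Independent scores

In this subsection, integrals are over $u\ge u_0$. Define
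$$h_j=\int\psi_{v_j}\prod_{q\ne j}P_{v_q},\qquad\beta_{jl}=\int\psi_{v_j}\psi_{v_l}\prod_{q\ne j,l}P_{v_q}.$$
A bar denotes expectation. We write $h_*$ and $\beta_*$ for the values of $\bar h_j$ and $\bar\beta_{jl}$ at non-leaders. Let $\mu_j=\operatorname{Cov}(v_j,h_j)$. For an ordinary position $(j,i)$, let $\omega_{ji}=-\operatorname{Cov}(Y_i,h_j)$. This is zero for $i\notin I$, and is always nonnegative because $P_v$ decreases in $v$.

The moment generating function of $\sqrt{v_j}\,g_1$ is at most $(1-\lambda^2/2)^{-1}$, so
$$1-\bar P_j(u)\le Kue^{-\sqrt2u}.\tag{4}$$
Hence $\prod\bar P_q\ge1/2$ for $u\ge2\log k$. The range $u>\ell^4$ is negligible in all our integrals. So is the range where $\psi_1(u)>\ell^{13}/k$, because the non-leaders contribute a factor of at most $P_1^{k/2}$. For a dense row, replacing $v_j$ by 1 changes these integrals by a factor $1+\tilde O(a_j^2)$, outside a negligible event.

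**Lemma 3.**

*(a) $e^{-\ell^2/2}\le h_*\lesssim\bar h_j\lesssim1$, $\;h_*\le D\lesssim h_*$, and $k\beta_*=O(D)$.*

*(b) $\mu_j\gtrsim a_j^4\bar h_j$.*

*(c) If $a_l^2\ge1/2$, then $\bar h_l\gtrsim1$, and $\omega_{jl}\gtrsim\bar h_j$ for every dense $j$.*

*Proof.* We begin with (b). An exponential variable $Y$ satisfies $\operatorname{Cov}(Y,f(Y))=\mathbb E\,Yf'(Y)$. For $v=1+a^2(Y-1)$ with $a>0$, this gives
$$\operatorname{Cov}(v,\psi_v)=\tfrac12a^4\,\mathbb E\big[Y\psi_v(u^2-3v)/v^2\big].$$
Let $y_1,y_2$ be the values of $Y$ at which $v=u^2/4$ and $v=u^2/3$. Then $y_1+u^2/12\le y_2\le2y_1$. We always have $\psi_v=O(u^{-2})$, and $\psi_v=\Omega(u^{-2})$ for $Y\in[y_1-1,y_1]$.

The integrand is negative only for $Y>y_2$, which contributes $O(u^{-4}y_2e^{-y_2})$. For large $u_0$, this is less than half of the contribution $\Omega(u^{-4}y_1e^{-y_1})$ of $[y_1-1,y_1]$. Thus
$$\operatorname{Cov}(v,\psi_v)=\Omega(a^4u^{-2})\,\mathbb E[\psi_v;\,1\le Y\le y_1].$$
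The last expectation is both $\Omega(\psi_1)$ and $\Omega(\mathbb E\psi_v)$, since $\psi_v$ increases up to $Y=y_1$ and the range $Y>y_1$ contributes $O(u^{-2}e^{-y_1})$. Integrating in $u$ proves (b). Since every $\bar P_q\ge1/2$, it also gives $\bar h_j=\Omega(h_*)$.

The other bounds on $h_*$, $\bar h_j$ and $D$ follow from the remarks before the lemma. For $\beta_*$, put $\Pi=\prod_{q\ne j}\bar P_q$ with $j\notin I$. Since $\psi_1=uP_1'$, integration by parts gives
$$\tfrac k2\beta_*\le\int u\psi_1\Pi'\le\int(u^2-2)\psi_1\Pi\le4D.$$

For (c), restricting to $v_l\in[\log k,2\log k]$ and $u\in[2\log k,3\log k]$ gives $\bar h_l\gtrsim1$. Next, $f(Y_l)=1-P_{v_l}(u)$ is increasing, with $\mathbb Ef\ge e^{-2u}/2$ and $f(2)\le2e^{-u^2/4}$. Therefore
$$\operatorname{Cov}(Y_l,f)\ge\mathbb Ef-2f(2)\ge e^{-2u}/4.$$
This is $\gtrsim1$ for $u\le3\log k$, and for dense $j$ that range carries a constant fraction of $\bar h_j$. ∎

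### A.2. Regular paths

For $j\ne l$, put $\rho_{jl}=\langle c_j,c_l\rangle$ and $\Gamma_{jl}=\sum_{i\notin I}c_{ji}c_{li}$. Put $x_{jl}=c_{jl}$ if $l\in I$, and $x_{jl}=0$ otherwise. With $L=20/\sqrt\alpha$, we consider matrices satisfying two conditions.

**(R1)** $|x_{jl}|,|\Gamma_{jl}|\le\eta$ for all $j\ne l$.

**(R2)** $|c_{ji}|\le L(|G_{ji}|+1)/\sqrt d+\delta a_i$ for every ordinary entry of an open column.

We condition on $Y$, as is usual for Gaussian mixtures (Eskenazis et al., 2018). Then $Cs$ is Gaussian with covariance $\Sigma=C\operatorname{diag}(Y)C^\top$. Write $\Sigma=\Sigma^0+\zeta$, where $\zeta_{jl}=\sum_{i\notin I}(Y_i-1)c_{ji}c_{li}$.

By (R2) and Bernstein's inequality, $\max_iY_i\le\ell^4$ and $\zeta=\tilde O(d^{-1/2})=\tilde O(\eta^2)$ outside a negligible event. We remove that event from all expectations by a smooth cutoff. Then
$$\Sigma_{jj}=v_j+\tilde O(\eta^2),\qquad\Sigma_{jl}=S_{jl}+\tilde O(\eta^2),\qquad S_{jl}:=\Gamma_{jl}+a_jY_jx_{lj}+a_lY_lx_{jl}.$$

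A row with $v_j<\ell^{-4}$ scores above $u_0$ with negligible probability, so given $Y$ we delete such rows. Let $V=\operatorname{diag}(v_j)$ on the remaining rows, and let $\Sigma'=V+\tilde O(\eta)$. On the cube $[-\ell^4,\ell^4]^k$, the density of $\mathcal N(0,\Sigma')$ is $1+o(1)$ times that of $\mathcal N(0,V)$, and its derivatives of bounded order are $\lesssim$ the latter density. The complement of the cube is negligible.

In particular, $\Pr(\|Cs\|_\infty\le u_0)$ is negligible, so we may replace $\|Z\|_\infty$ by $\Phi(Z)=\max\{u_0,\|Z\|_\infty\}$. Using distributional derivatives, define
$$\Psi_{j_1\dots j_n}(\Sigma')=\mathbb E_{Z\sim\mathcal N(0,\Sigma')}\,\partial_{j_1}\cdots\partial_{j_n}\Phi(Z),\qquad H_{jl}=\Psi_{jl}(\Sigma).$$
These are zero if an index has been deleted. The heat equation gives $d\Psi_\bullet=\frac12\sum_{q,m}\Psi_{\bullet qm}\,d\Sigma'_{qm}$. Since $\Psi(V)=u_0+\int_{u_0}^\infty(1-\prod P_{v_q})$, we get
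$$\Psi_{jj}(V)=h_j,\qquad\Psi_{jjll}(V)=-\beta_{jl},\qquad\mathbb E\Psi_{jjjj}(V)=2D\quad(j\notin I).$$

**Lemma 4.** *Let $\Sigma'=V+\tilde O(\eta)$, and consider at most eight indices.*

*(a) $|\Psi_\bullet(\Sigma')|\lesssim h_j$ if $j$ is among the indices, and $|\Psi_\bullet(\Sigma')|\lesssim\beta_{jl}$ if distinct $j,l$ both are.*

*(b) $\Psi_\bullet(\Sigma')=0$ if $j$ occurs an odd number of times and $\Sigma'_{jq}=0$ for all $q\ne j$.*

*(c) $\sum_{j\in\Lambda,\,l\notin\Lambda}H_{jl}\Sigma_{jl}\le0$ for every set $\Lambda$ of rows.*

*Proof.* For (a), move all derivatives other than $\partial_j$, or other than $\partial_j\partial_l$, onto the density. The function $|\partial_j\Phi|$ is the indicator that $j$ wins with a score above $u_0$. Its $\mathcal N(0,V)$ integral is $\int(v_j/u)\psi_{v_j}\prod_{q\ne j}P_{v_q}\lesssim h_j$. The measure $|\partial_j\partial_l\Phi|$ is carried by ties between $j$ and $l$. Its integral is $\int(v_jv_l/u^2)\psi_{v_j}\psi_{v_l}\prod_{q\ne j,l}P_{v_q}\lesssim\beta_{jl}$.

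Part (b) follows by changing the sign of $Z_j$.

For (c) we use the following result of Royen (2014); see also Latała & Matlak (2017). If the covariance between two blocks of a centered Gaussian vector is multiplied by $\tau\in[0,1]$, then the probability of each centered box is nondecreasing in $\tau$. Thus $\Psi$ is nonincreasing in $\tau$. Its derivative at $\tau=1$ is the sum in (c). ∎

Gaussian integration by parts turns (1) into
$$F_{ji}=\sum_q\mathbb E[Y_iH_{jq}]c_{qi}-\lambda_jc_{ji},\qquad\lambda_j=\sum_q\mathbb E[H_{jq}\Sigma_{qj}].\tag{5}$$
To cover Algorithm 1 as well, we study any absolutely continuous path that starts at $C(0)$, has unit rows, and satisfies
$$\|\dot c_j-F_j(C)\|\le d^{-6}\bar h_j.\tag{6}$$
The path is *regular* up to a time not exceeding $t_0$ if (R1), (R2) and the following two conditions hold at each time $t$ until then.

**(R3)** Every dense leader has $a_m(t)\ge\frac12\max_{[0,t]}a_m$ and $\int_0^tDa_m^2\le\ell$.

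**(R4)** Any two dense rows have $\int_0^t(\beta_*|\rho_{jl}|+|\bar H_{jl}|)\le\eta$.

The conditions hold strictly at time zero. We will show that on a regular path they hold with room to spare, so the path is regular up to $t_0$. From here until the end of A.5, we work on a regular path and unmarked integrals are over time. Note that $\int h_*\le\sigma=O(d/\ell)$.

Taylor's theorem and Lemma 4 give $H_{jj}=h_j(1+\tilde O(\eta^2))$ and $H_{jl}=-\beta_{jl}(S_{jl}+\tilde O(\eta^2))$. Hence, for ordinary positions $(j,i)$ and for $j\ne l$,
$$\mathbb E[Y_iH_{jj}]-\lambda_j=-\mu_j-\omega_{ji}+\tilde O(\bar h_j\eta^2),\qquad\mathbb E|H_{jl}|\lesssim\eta\bar\beta_{jl}\lesssim\eta\min\{\bar h_j,\bar h_l\}.\tag{7}$$
Substituting in (5) gives
$$\tfrac{d}{dt}(1-a_j^2)=-2\mu_j(1-a_j^2)+\tilde O(\bar h_j\eta^2),\tag{8}$$
$$\dot x_{jl}=-(\mu_j+\omega_{jl})x_{jl}-a_l\mathbb E[Y_l\beta_{jl}S_{jl}]+\tilde O(\bar h_j\eta^2),\tag{9}$$
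$$\dot\Gamma_{jl}=-(\mu_j+\mu_l)\Gamma_{jl}-(2-a_j^2-a_l^2)\,\mathbb E[\beta_{jl}S_{jl}]+\tilde O\big((\bar h_j+\bar h_l)\eta^2\big).\tag{10}$$
For an ordinary entry of an open column,
$$\dot c_{ji}=-(\mu_j+\omega_{ji})c_{ji}+\tilde O\big(\bar h_j\eta(d^{-1/2}+a_i)\big).\tag{11}$$

### A.3. Rising and settled rows

**Lemma 5.**

*(a) Over the rising period of row $l$, $\int\bar h_l\lesssim\delta^{-3}$.*

*(b) There is a function $r(t)\lesssim\eta$ with $\int h_*r\lesssim\delta^5$ such that, for $q\notin\mathcal D$, $j\ne q$ and open $i$,*
$$|x_{jq}|,\ |\rho_{jq}|,\ |c_{qi}|\lesssim r,\qquad|\bar H_{jq}|\lesssim\bar h_jr.$$

*(c) Let row $q$ leave $\mathcal D$ at time $t_q$. In an open column, $|c_{qi}|$ afterwards exceeds $|c_{qi}(t_q)|$ by at most $\tilde O(\delta^7(d^{-1/2}+a_i))$. For $i\notin I$, up to an error $\tilde O(\delta^7d^{-1/2})$, the entry $c_{qi}(t)$ equals $\exp(-\int_{t_q}^t\mu_q)\,c_{qi}(t_q)$ while $q$ is rising, and equals zero once $q$ is settled.*

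*Proof.* Let $\Lambda$ be a set of leaders with $a_l^2\ge1/2$. Let $\Delta$ keep the ordinary entries of $C$ whose row or column is in $\Lambda$, and be zero elsewhere. Split $\|\Delta\|_F^2=Q_1+Q_2$ according to whether the row is in $\Lambda$, so that $Q_1=\sum_{l\in\Lambda}(1-a_l^2)$.

Partition the rows into the singletons of $\Lambda$ and the block $\Lambda^c$. Let a superscript $\times$ remove the diagonal blocks of a matrix, and write $Y$ for $\operatorname{diag}(Y)$. Then
$$(C-\Delta)Y\Delta^\top+\Delta Y(C-\Delta)^\top=(\Sigma-\Delta Y\Delta^\top)^\times.$$
By (5) and (7),
$$\langle\Delta,F\rangle=\tfrac12\mathbb E\operatorname{tr}(H\Sigma^\times)-\sum_{j,i}(\mu_j+\omega_{ji})\Delta_{ji}^2+\tilde O\Big(\eta\sum_j\bar h_j\|\Delta_j\|^2\Big).$$
The trace is nonpositive, by Lemma 4(c) summed over the blocks. On the support of $\Delta$, Lemma 3 gives $\mu_j+\omega_{ji}\gtrsim1$ for $j\in\Lambda$, and $\mu_j+\omega_{ji}\gtrsim\delta^4\bar h_j$ otherwise. Here we use that rising rows have $a_j\ge\delta$ and settled rows have $a_j^2\ge1/2$; the inequalities below prevent a first violation of either. With $h_\Lambda=\sum_{j\notin\Lambda}\bar h_j$ and an absolute $B$, we obtain
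$$\dot Q_1+\dot Q_2\le-k^{-B}Q_1-\delta^5h_*Q_2+\tilde O(d^{-6})(\sqrt{Q_1}+h_\Lambda).\tag{12}$$

Now repeat the calculation for the rows outside $\Lambda$ only. For $j\notin\Lambda$ and $l\in\Lambda$ we have $a_lY_lx_{jl}=\Sigma_{jl}+\tilde O(\sqrt{Q_1})$, so Lemma 4(c) gives
$$\dot Q_2\le-\delta^5h_*Q_2+\tilde O(\sqrt{Q_1}+d^{-6})\,h_\Lambda.\tag{13}$$

(a) While $a_l\ge\delta$ and $1-a_l^2\ge\delta^{19}$, the main term of (8) dominates, by Lemma 3(b). Thus $a_l$ increases, and this stage has $\int\bar h_l\lesssim\delta^{-2}$. At its end, $\exp(-\int\mu_l)\le\delta^9$.

Then apply (12) with $\Lambda=\{l\}$. The sum $Q_1+Q_2$ starts at $\tilde O(\delta^{19})$ and decreases at a rate $\gtrsim\delta^{22}$ until $l$ settles. This takes time $\lesssim\delta^{-3}$.

(b) Let $\Lambda$ be the set of settled rows, and put $Q=\max\{Q_1,d^{-10}\}+Q_2$. Use (12) when $Q_1>d^{-10}$ and (13) otherwise. Between settling times,
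$$\dot Q\le-\delta^5h_*Q+\tilde O(d^{-5})\,h_\Lambda.\tag{14}$$
By (a), the last term has total integral $\lesssim d^{-4}$. By (R1), $Q$ jumps by $\lesssim\eta^2$ when a row settles. Hence $Q\lesssim\eta^2$ and $\int h_*\sqrt Q\lesssim\delta^{-5}\eta$.

Take $r=\sqrt Q+\eta\mathbf 1\{\text{some row is rising}\}$. The only bound that is not immediate is the one on $\bar H_{jq}$ for settled $q$. For this, Lemma 4(a,b) gives $|H_{jq}|\lesssim h_j\max_{m\ne q}|\Sigma_{qm}|\lesssim h_j\sqrt Q$.

(c) Integrate (11), using (R3). While $q$ is rising, use (a). Once it is settled, use $\exp(-\int\mu_q)\le\delta^9$ and $\mu_q\gtrsim1$. ∎

### A.4. Dense rows

Dense rows must be followed for a clock time of order $d/\ell$, so they need finer equations. Put
$$b=\sum_{m\in\mathcal D}a_m^2,\qquad\varrho=\sum_{j\ne l\in\mathcal D}|\rho_{jl}|,\qquad\mathcal E=\delta\beta_*\varrho+h_*(\delta\eta b+\eta r+d^{-3/2}).$$
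By (R3), (R4) and Lemma 5,
$$\int\mathcal E\lesssim\delta^{11}.\tag{15}$$
For dense $j\ne l$, let $\tau_{jl}=\max_{m\in\mathcal D}\big|\sum_{i\le p,\,i\notin I}c_{ji}c_{li}c_{mi}^2\big|$. Let $\kappa_j=\lambda_j-\bar H_{jj}$.

**Lemma 6.** *For a dense row $j$ and an open column $i$,*
$$\dot c_{ji}=\mathbf 1_{i\le p}\,c_{ji}\Big(Dc_{ji}^2-\tfrac32\beta_*\sum_{q\in\mathcal D\setminus\{j\}}c_{qi}^2\Big)-\kappa_jc_{ji}+\sum_{q\ne j}\bar H_{jq}c_{qi}+\epsilon_{ji}.\tag{16}$$
*If $i\notin I$, then $\epsilon_{ji}\lesssim d^{-1/2}\mathcal E$. If $i\in I$, then $\epsilon_{ji}\lesssim a_i(h_*\delta^2a_i^2+\mathcal E)$, and also $\epsilon_{ji}\lesssim\mathcal E$ when $j\ne i$. Moreover $\int\max_{j\in\mathcal D}|\kappa_j|=O(1/\ell)$, and for dense $j\ne l$,*
$$\dot\rho_{jl}=2\bar H_{jl}-(\kappa_j+\kappa_l)\rho_{jl}+O(D\tau_{jl})+\tilde O(\mathcal E),\tag{17}$$
$$\bar H_{jl}=-\beta_*\rho_{jl}+O(D\tau_{jl})+\tilde O(\mathcal E).\tag{18}$$

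*Proof.* The off-diagonal entries of $R=\Sigma^0-V$ are
$$R_{qm}=\rho_{qm}+\sum_{i\in I}(Y_i-1)c_{qi}c_{mi}.$$
By (R1), (R2) and Lemma 5(b), every entry of $R$ is $\tilde O(\eta\sqrt b+r)$, apart from the term $\rho_{qm}$ for two dense rows. If the indices of $\Psi_\bullet$ include a dense row, Lemma 4 therefore gives
$$\mathbb E|\Psi_\bullet(\Sigma)-\Psi_\bullet(V)|\lesssim\mathcal F:=\beta_*\varrho+h_*(\eta\sqrt b+r+d^{-1/2}),\tag{19}$$
and the same bound for $\Sigma^0$. Note that $\mathcal F\lesssim h_*\eta$ and $\mathcal F/d\lesssim\mathcal E$.

*Equation (16).* By (5), $F_{ji}=X_{ji}-\kappa_jc_{ji}+\sum_{q\ne j}\bar H_{jq}c_{qi}$, where $X_{ji}=\sum_q\operatorname{Cov}(Y_i,H_{jq})c_{qi}$. This term vanishes for $i>p$. For open $i\le p$, the covariance identity for exponentials gives
$$X_{ji}=\tfrac12\sum_{q,m,n}\mathbb E[Y_i\Psi_{jqmn}(\Sigma)]\,c_{qi}c_{mi}c_{ni}.$$
Replace $\Sigma$ by $V$ using (19). By parity, only $\Psi_{jjjj}$ and $\Psi_{jjqq}$ remain. Replace the variances of dense leaders by 1, and drop the terms with $q\notin\mathcal D$. This gives the cubic term of (16), with error
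$$\tilde O\big(\nu^3\mathcal F+h_*|c_{ji}|(b\nu^2+r^2)\big),\qquad\nu=d^{-1/2}+a_i.$$
The bounds on $\epsilon_{ji}$ follow from $|c_{ji}|\lesssim\nu$ and, for ordinary entries, $|c_{ji}|\le\eta$. They also absorb the perturbation (6).

*The bound on $\kappa_j$, and (17).* Since $\langle F_j,c_j\rangle=0$,
$$\kappa_j=\langle X_j,c_j\rangle+\sum_{q\ne j}\bar H_{jq}\rho_{qj},\qquad\langle F_j,c_l\rangle=\bar H_{jl}-\kappa_j\rho_{jl}+\langle X_j,c_l\rangle+\sum_{q\ne j,l}\bar H_{jq}\rho_{ql}.$$
Both sums over $q$ are $\lesssim\eta\beta_*\varrho+h_*\eta r\lesssim\mathcal E$. We bound the inner products column by column.

- A column that is not open contributes $\lesssim h_*\eta r$.
- The column of a dense leader contributes $\lesssim\mathcal E$, except that column $j$ adds $\tilde O(h_*a_j^4)$ to $\kappa_j$.
- By (3), (R2) and $k\beta_*=O(D)$, the columns outside $I$ contribute $O(D/d)+\tilde O(\mathcal E)$ to $\kappa_j$. They contribute $O(D\tau_{jl})+\tilde O(\mathcal E)$ to $\langle X_j,c_l\rangle$.

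This proves (17). The bound on $\kappa_j$ follows from $\int D=O(d/\ell)$, $\int h_*a_j^4\lesssim\delta^2$ and (15).

*Equation (18).* Expand $H_{jl}=\Psi_{jl}(\Sigma^0+\zeta)$ to second order in $\zeta$. The linear term has mean zero, and the mean remainder is $\lesssim h_*d^{-3/2}$. The second moments of $\zeta$ are $\sum_{i\le p,\,i\notin I}c_{qi}c_{mi}c_{q'i}c_{m'i}\lesssim1/d$. By (19), we may evaluate their coefficients at $V$, at a cost $\tilde O(\mathcal E)$.

By parity, only the terms $\Psi_{jjllnn}(V)\sum_ic_{ji}c_{li}c_{ni}^2$ survive. Those with $n\notin\mathcal D$ have mean $\lesssim h_*r^2$. For dense $n\ne j,l$, the coefficient is the integral defining $\beta_{jl}$ with $P_{v_n}$ replaced by $\psi_{v_n}$, and this factor is $O(\ell^{13}/k)$ on the relevant range. For $n\in\{j,l\}$, the coefficient is at most $\ell^{O(1)}\beta_{jl}$. The dense terms thus total at most $\ell^{O(1)}\beta_*\tau_{jl}\le D\tau_{jl}$.

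Finally, $\Psi_{jl}(\Sigma^0)=-\beta_{jl}R_{jl}+\tilde O(\beta_{jl}\max|R_{qm}|^2)$, and this remainder has mean $\lesssim\mathcal E$. Also
$$\mathbb E[\beta_{jl}R_{jl}]=(1+\tilde O(\delta^2))\beta_*\rho_{jl}+\sum_{i\in I}\operatorname{Cov}(Y_i,\beta_{jl})c_{ji}c_{li}.$$
Each summand is $\lesssim\beta_*a_i^2\delta\eta$ if $i$ is dense, and $\lesssim\beta_*r^2$ otherwise. ∎

The trivial bound $\tau_{jl}\lesssim1/d$ is too weak for our purpose. We improve it using the random signs of $G$. The coefficients in (16) depend on those signs, so the estimate must be uniform over coefficients.

**Lemma 7.** *Fix a constant $K_1$ and a smooth, even, compactly supported function $f$. With high probability, the following holds for all $t$ and all integrable coefficients satisfying*
$$\int_0^t\max_j\Big(|B_j|+\sum_q|A_{jq}|\Big)\le K_1,\qquad\theta:=\sum_{j\ne q}\int_0^t|W_{jq}|\le1.$$
*For $i\le p$, $i\notin I$, let $w^i\in\mathbb R^k$ solve*
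$$\dot w_j=w_j\Big(B_j+\sum_qA_{jq}f(w_q)\Big)+\sum_{q\ne j}W_{jq}w_q,\qquad w_j^i(0)=G_{ji}/\sqrt\ell.$$
*Then at time $t$, for all $j\ne l$ and all $m$,*
$$\Big|\frac1d\sum_iw_j^iw_l^i(w_m^i)^2\Big|\le\frac K\ell\int_0^t(|W_{jl}|+|W_{lj}|)+K\theta^2+\tilde O(d^{-1/3}),$$
*where $K$ may also depend on $K_1$ and $f$.*

*Proof.* Condition on the absolute values of $G$. The signs in the columns outside $I$ are independent and uniform.

Reparametrize time by the total size of the coefficients, and pad with zeros. The coefficients are then bounded by 1 on $[0,K_1+1]$. By Gronwall's inequality, the solutions are bounded and Lipschitz in the maximum norm. Suppose the primitives of two sets of coefficients are uniformly within $\epsilon$. Integration by parts and Gronwall's inequality show that the solutions are then within $O(k\epsilon)$.

The primitives are $O(k^2)$ Lipschitz functions, so they have an $\epsilon$-net of size $\exp(O(k^2/\epsilon))$. Take $\epsilon=d^{-1/3}$. By Hoeffding's inequality and a union bound, the average in the lemma is within $\tilde O(d^{-1/3})$ of its expectation over the signs, for all coefficients at once.

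Now fix the coefficients, multiply each $W_{qn}$ by a scalar $\xi_{qn}\in[-1,1]$, and call this expectation $\phi(\xi)$. Changing the coordinates of $w$ by signs $\varsigma_q$ shows that
$$\phi\big((\varsigma_q\varsigma_n\xi_{qn})_{q,n}\big)=\varsigma_j\varsigma_l\,\phi(\xi).$$
Hence $\phi(0)=0$, and only the first derivatives in $\xi_{jl}$ and $\xi_{lj}$ can be nonzero at the origin.

At $\xi=0$ we have $|w_q|\le K|w_q(0)|$ and $\|\partial w/\partial\xi_{jl}\|_\infty\le K\int|W_{jl}|$. Differentiating the quartic monomial leaves three undifferentiated factors, whose product is at most $K(w_j^2+w_l^2+w_m^2)(0)$. By (3), its average over $i$ is $O(1/\ell)$. The same holds for $\xi_{lj}$.

Along the segment from $0$ to the all-ones vector, Gronwall's inequality bounds the first two derivatives of $w$ by $K\theta$ and $K\theta^2$. Taylor's theorem completes the proof. ∎

### A.5. Proof of Lemma 1

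We first improve each of (R1)–(R4).

**Step 1: (R4).** For $i\le p$, $i\notin I$, put $w^i_j=c_{ji}\sqrt{d/\ell}$, and freeze this value when row $j$ leaves $\mathcal D$. By (R2) these numbers are bounded, so we may take $f(x)=x^2$ on their range.

Equation (16) is then a system of the form in Lemma 7. For a dense row $j$, take
$$A_{jj}=D\ell/d,\qquad A_{jq}=-\tfrac32\beta_*\ell/d\quad(q\in\mathcal D\setminus\{j\}),\qquad B_j=-\kappa_j.$$
Take $W_{jq}=\bar H_{jq}$ for dense $q$, and $W_{jq}=\bar H_{jq}\exp(-\int_{t_q}^t\mu_q)$ for rising $q$. All other coefficients are zero.

By (R4), (7) and Lemma 5(a), $\theta\lesssim\delta^7$. By (15) and Lemma 5(b,c), the omitted terms have integral $\lesssim\delta^{11}+\delta^5\delta^7$. Together with the initial error in (3), they change the solution by $\tilde O(\delta^{11})$. Lemma 7 now gives, for dense $j\ne l$,
$$\tau_{jl}(t)\le\frac{K\ell}d\int_0^t|\bar H_{jl}|+\tilde O(\delta^{11}/d).$$

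Let $\chi(t)=\max_{[0,t]}|\rho_{jl}|+\int_0^t(\beta_*|\rho_{jl}|+|\bar H_{jl}|)$. Substitute (18) in (17), and integrate the resulting inequality for $|\rho_{jl}|$, using $\rho_{jl}(0)=0$. Using (18) once more for $\int|\bar H_{jl}|$, we get
$$\chi(t)\le\tilde O(\delta^{11})+O(1/\ell)\chi(t)+\frac{K\ell}d\int_0^tD\chi.$$
Since $\int D=O(d/\ell)$, Gronwall's inequality gives $\chi\lesssim\delta^{11}$. This improves (R4).

**Step 2: (R2).** Consider an ordinary entry $c=c_{ji}$ in a dense row and an open column. By (16),
$$\tfrac d{dt}|c|\le|c|\big(\mathbf 1_{i\le p}Dc^2+|\kappa_j|\big)+g,\qquad g=\sum_{q\ne j}|\bar H_{jq}c_{qi}|+|\epsilon_{ji}|.$$
By (R4) and Lemma 5(b), $\int|\bar H_{jq}|\lesssim\delta^5$. With (R3) and Lemma 6, this gives $\int g\lesssim\delta^2(d^{-1/2}+a_i)$. We also have $\int g\lesssim\delta^{11}$. Indeed, for $i\in I$ the term $q=i$ contributes at most $\eta\delta$, and every other $q$ contributes $\lesssim\delta^5\eta$.

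Let $y$ solve the same equation without $g$, starting from $y(0)=(|G_{ji}|+1)/\sqrt d$. If $i\le p$, then $G_{ji}^2<z_1$, so
$$2\sigma y(0)^2\le(1+o(1))z_1/z_0\le1-\alpha/40.$$
Solving for $y^{-2}$ gives $y\le\frac L2y(0)$. This bound is immediate if $i>p$. By (R2) and (R3), $\int D(c^2+y^2)=O(1)$, so Gronwall's inequality yields
$$|c_{ji}|\le\frac L2\cdot\frac{|G_{ji}|+1}{\sqrt d}+\tilde O\big(\min\{\delta^2(d^{-1/2}+a_i),\,\delta^{11}\}\big).\tag{20}$$
This improves (R2) for dense rows, and Lemma 5(c) extends the improvement to the other rows.

**Step 3: (R3) and the order of escape.** For a dense leader $m$, (3) and (R2) give $\beta_*\sum_{q\ne m}c_{qm}^2=O(D/d+D\delta^2a_m^2)$. Thus (16) becomes
$$\dot a_m/a_m=(1+\tilde O(\delta^2))Da_m^2+g_m,\qquad\int|g_m|=O(1/\ell).$$
Integrating shows that $a_m(t)\ge(1-o(1))\max_{[0,t]}a_m$ and $\int Da_m^2\le(\frac12+o(1))\ell$. This improves (R3). Solving for $a_m^{-2}$ gives
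$$(1+O(1/\ell))\,a_m(t)^{-2}=a_m(0)^{-2}-(2+O(1/\ell))\,\sigma(t).$$
So row $m$ leaves $\mathcal D$ at level $z=G_{mm}^2+O(1)$, if that level is reached. By Lemma 5(a), its rising period advances the clock by $\lesssim\delta^{-3}$, and hence lowers $z$ by $o(1)$.

**Step 4: (R1).** For two dense rows, Step 1 and (20) give $|\rho_{jl}|,|x_{jl}|\lesssim\delta^{11}$, and therefore $|\Gamma_{jl}|\lesssim\delta^{11}$.

Next follow a pair $j,l$ from the time its first member starts rising until one member settles. Put $n=2-a_j^2-a_l^2$ and
$$\mathcal W=x_{jl}^2+x_{lj}^2+\Gamma_{jl}^2/\max\{n,\delta\}.$$
Initially $\mathcal W\lesssim\delta^{22}$. We differentiate using (8)–(10), omitting errors of size $\tilde O((\bar h_j+\bar h_l)\eta^3/\delta)$.

If $n\ge\delta$, then $\dot n\ge-2(\mu_j+\mu_l)n$. The three coupling terms combine into a square, and $\dot{\mathcal W}\le-2\mathbb E[\beta_{jl}S_{jl}^2]\le0$.

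If $n<\delta$, then $\mu_j\gtrsim1$, and
$$\dot{\mathcal W}\le-2\mathbb E[\beta_{jl}S_{jl}^2]+2|\Gamma_{jl}|\,\mathbb E[\beta_{jl}|S_{jl}|]-\frac{2\mu_j}\delta\Gamma_{jl}^2\le\Big(\frac{\bar\beta_{jl}}2-\frac{2\mu_j}\delta\Big)\Gamma_{jl}^2\le0.$$

Throughout this period one row is rising, and the other is dense or rising. Lemmas 3(a) and 5(a) give $\int(\bar h_j+\bar h_l)\lesssim\delta^{-3}$. The omitted errors thus total $\lesssim\delta^{26}$, and $\mathcal W\lesssim\delta^{22}$.

It follows that the function $Q$ in (14) jumps by only $\tilde O(\delta^{22})$ when a row settles. Hence $Q\lesssim\delta^{22}$. This covers all pairs with a settled member, and improves (R1).

The path is therefore regular up to $t_0$. Part (a) of the lemma follows from (R1), (R2) and $Q\lesssim\delta^{22}$. Part (b) is Step 3. For (c), Lemma 4 gives $J(C)=\mathbb E\Psi(V)+\tilde O(\eta)$. By the density comparison in A.2, a dense row $j$ wins with probability $(1+o(1))\int_{u_0}^\infty u^{-1}\psi_1\prod_{q\ne j}\bar P_q\,du$, which is within a factor $\ell^{O(1)}$ of $D$. Appendix B constructs the required path for Algorithm 1. ∎

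### A.6. Proofs of Lemma 2 and Proposition 1

*Proof of Lemma 2.* On the relevant range, $u\le\ell^4$ and $\psi_1\le\ell^{13}/k$. Hence $D\le\ell^{O(1)}/k$.

Let $u_+=\max\{\sqrt{2\log k},\,(\log n'+2\log\log n')/\sqrt2\}$. Use Gaussian tails for the dense rows and (4) for the others. For $u\ge u_+$ we get $\prod\bar P_q\ge1/2$, and $1-\prod\bar P_q$ has integral $O(1)$ over this range. Thus $D=\Omega(e^{-u_+^2/2})$, and both upper bounds follow.

A settled row has $1-\bar P_q(u)\ge\frac12e^{-\sqrt2u/a_q}\ge\frac13e^{-\sqrt2u}$ for $u\le\ell$. Let $u_-=(\log n-3\log\log n)/\sqrt2$. For $u\le u_-$, the product over the settled rows is at most $\exp(-\frac13\log^3n)$. This proves the lower bound on the integral. It also gives $D=O(e^{-(\log^3n)/3}+u_-^2e^{-u_-^2/2})$, which is the remaining claim. ∎

*Proof of Proposition 1.* Choosing $k$ distinct filters gives $J=\sum_{i\le k}1/(\sqrt2\,i)\ge(\log k)/\sqrt2$.

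If $\|w\|\le1$ and $\max_{i\le p}|w_i|\le a$, then $\mathbb Ee^{\lambda\langle w,s\rangle}\le(1-\lambda^2a^2/2)^{-1/a^2}$ for $|\lambda|<\sqrt2/a$. So for fixed $a$, the largest of $n$ such absolute scores has an exponential tail above $(a+o(1))(\log n)/\sqrt2$.

Put $\epsilon'=\epsilon^2/8$, and suppose that fewer than $k^{1-\epsilon}$ filters have inner product at least $1-\epsilon'$ with a centroid. Each row then either has $\max_{i\le p}|c_{ji}|\le1-\epsilon'$, or is a multiple of one of these filters plus a vector of norm at most $\epsilon/2$. The tail bound gives
$$J\le\big(\max\{1-\epsilon',\,1-\epsilon/2\}+o(1)\big)(\log k)/\sqrt2,$$
so $C$ is not a maximizer. ∎

## B. From Algorithm 1 to an approximate flow

Let the examples arrive according to a Poisson process of rate $1/\gamma$. With high probability this changes all times $t\ge1$ by a factor $1+o(1)$. By Lemma 3, $t_0\le e^{\ell^2}$, so only $e^{O(\ell^2)}$ examples are used. With high probability none has $\|s\|_\infty>\ell^4$, and we may ignore such examples.

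Expanding the normalization in Algorithm 1 gives
$$dc_j=\big(F_j(C)+\tilde O(\gamma d\,\pi_j)\big)\,dt+d\mathcal M_j,$$
where $\pi_j$ is the probability that row $j$ wins. The martingale $\mathcal M_j$ has jumps $\lesssim\gamma\sqrt d$, and its predictable quadratic variation grows at a rate $\lesssim\gamma d\,\pi_j$. Define
$$d\xi_j=d\mathcal M_j-\bar h_j\xi_j\,dt,\qquad\xi_j(0)=0,\qquad\tilde c_j=\frac{c_j-\xi_j}{\|c_j-\xi_j\|},$$
with $\bar h_j$ evaluated at $\tilde C$. The path $\tilde C$ is absolutely continuous. Stop at $t_0$, or when $\tilde C$ ceases to be regular, or when some $\|\xi_j\|$ exceeds $d^{-8}/2$.

Before this time, Lemma 4 applies to both $C$ and $\tilde C$ with the same $V$. Together with (5), it gives
$$\pi_j\lesssim\bar h_j,\qquad\|F_j(\tilde C)\|\lesssim\bar h_j,\qquad\|F_j(C)-F_j(\tilde C)\|\lesssim\bar h_j\|C-\tilde C\|_F,$$
up to negligible terms.

We use Bernstein's inequality for martingales (van de Geer, 1995). For a martingale starting at zero with jumps at most $b$, the probability of reaching absolute value $x$ while its predictable quadratic variation is at most $v$ is at most $2\exp(-x^2/(2v+2bx))$.

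Divide time into blocks on which $\int\bar h_j=1$. There are $e^{O(\ell^2)}$ blocks. Applying the inequality to each coordinate and block shows that, with high probability, every increment of $\mathcal M_j$ within a block has norm $\lesssim d\sqrt\gamma\le d^{-9}$. Earlier blocks are discounted geometrically in $\xi_j$, so $\|\xi_j\|\lesssim d^{-9}$. The last stopping condition is therefore never met.

Finally, $c_j-\xi_j$ has derivative $F_j(C)+\bar h_j\xi_j+\tilde O(\gamma d\,\bar h_j)$. After normalization,
$$\|\dot{\tilde c}_j-F_j(\tilde C)\|\lesssim d^{-9}\bar h_j,$$
which implies (6). By A.5, $\tilde C$ is regular up to $t_0$, and Lemma 1 holds for it. The proof of Lemma 1(c) uses only $\Sigma=V+\tilde O(\eta)$, so it applies to the iterates $C$ as well. ∎
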